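# How well can a student learn from the wrong teacher? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron tuned to learn optimally from a teacher of dilution $m$ is trained on-line by a teacher of dilution $n$. Neirotti found that perfect generalization is stationary exactly when $m/n$ is an odd square, and estimated the residual error in the other cases. We prove both results by writing the learning speed in terms of a single mean-square error. The argument needs no ansatz for the algorithm and no multivariate Gaussian integrals. It bounds the error of the estimate uniformly in both dilutions and reduces the estimate to a closed form.

## I. Introduction

The perceptron is the simplest network whose learning can be followed analytically [1]. When each example is used once, the update rule that lowers the error fastest is known explicitly [2]. That rule depends on assumptions about the teacher and can fail when they are wrong. Copelli *et al.* [3] showed this for a misjudged noise level. Neirotti [4] found a failure of an arithmetic kind for diluted teachers, and later proposed an algorithm for learning specific teachers [5]. This article gives a short proof of the main result of [4].

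A teacher $\mathbf B\in\mathbb R^N$ of odd dilution $n$ (called $m_{\mathbf B}$ in [4]) has $n$ equal positive entries and zeros elsewhere. It labels a uniform input $\mathbf S\in\{\pm1\}^N$ by the sign $\sigma$ of the field

$$b=(S_1+\dots+S_n)/\sqrt n,\qquad \langle b^2\rangle=1 .$$

Teachers with larger $n$ are more sensitive to input noise [6], and in that sense harder. The student $\mathbf J$ learns by the rule $\mathbf J\to\mathbf J+F\sigma\mathbf S/\sqrt N$. Put $Q=|\mathbf J|^2/N$ and $\phi=\sigma\,\mathbf J\cdot\mathbf S/|\mathbf J|$. The overlap $R$ is the cosine of the angle between $\mathbf J$ and $\mathbf B$, and the error is measured by $e_g=\arccos(R)/\pi$.

As in [4], the object of study is the large-$N$ model after $\alpha N$ examples (Appendix A):

$$\frac{\mathrm dR}{\mathrm d\alpha}=\left\langle\frac{F}{\sqrt Q}\,(|b|-R\phi)-\frac{RF^2}{2Q}\right\rangle,\qquad \phi=R|b|+\sqrt{1-R^2}\,Z. \tag{1}$$

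Here $Z$ is a standard normal variable independent of $b$. Brackets average over both, and we write $\|f\|=\langle f^2\rangle^{1/2}$. A student tuned to the odd dilution $m$ uses

$$F=\frac{\sqrt Q}{R}\,(\hat b-R\phi), \tag{2}$$

where $\hat b$ is the conditional mean of $|b|$ given $\phi$, computed as though the dilution were $m$.

The main result of [4], Eqs. (14) and (23) there, has two parts. First, $R=1$ is stationary if and only if $m=(2q+1)^2n$ for an integer $q\ge0$. Second, if the parameter

$$\epsilon=m\,\frac{1-R^2}{R^2} \tag{3}$$

is small at a stationary overlap $R^\star$, then

$$R^{\star2}\simeq\frac1{1+D},\qquad D=\frac{\|d\|^2}{m}, \tag{4}$$

where $d$ is the distance from $\sqrt m\,|b|$ to the nearest odd integer. The values of $d/\sqrt m$ are the numbers $|\delta^\star_{m,k}|$ of [4].

The only earlier derivation of (4) known to us is the original one. It replaces the algorithm by a variationally fitted superposition of Gaussians, and then approximates a triple sum of bivariate Gaussian integrals. The error of the replacement is not estimated. We work with the algorithm itself and show that it essentially rounds $\sqrt m\,|b|$ to the nearest odd integer.

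The tools are standard in estimation theory. The mean-square error under a wrong prior was studied by Verdú [7]. We use the variance identity of Hatsell and Nolte [8, 9] and Gaussian integration by parts, combined as in the Cramér–Rao inequality. Exponential accuracy in weak noise is well known for a fixed, correct, discrete prior [10]. Appendix B proves the uniform, mismatched version needed here.

## II. Analytical results

For $0<R<1$, rescale the fields by

$$x=\sqrt m\,|b|,\qquad y=\sqrt m\,\phi/R=x+\sqrt\epsilon\,Z,\qquad g=\sqrt m\,\hat b .$$

The student believes that $x$ lies in $L=\{1,3,\dots,m\}$, with binomial weights $w_j$. By Bayes' rule,

$$g(y)=\sum_{j\in L}j\,p_j,\qquad p_j\propto w_j\,e^{-(y-j)^2/(2\epsilon)},\qquad w_j=\binom{m}{(m+j)/2}, \tag{5}$$

with $\sum_jp_j=1$.

Insert (2) into (1) and complete the square, as in Eq. (9) of [4], but around $|b|$ itself rather than its conditional mean. This gives

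$$\frac{\mathrm dR^2}{\mathrm d\alpha}=\big\||b|-R\phi\big\|^2-\big\||b|-\hat b\big\|^2 .$$

Since $|b|-R\phi=(1-R^2)|b|-R\sqrt{1-R^2}\,Z$, the first term equals $1-R^2$. We obtain the exact equation

$$\frac{\mathrm dR^2}{\mathrm d\alpha}=V(R)\equiv1-R^2-\frac{\|g-x\|^2}{m}. \tag{6}$$

At the endpoints $V$ is defined by continuity. The stationary overlaps are the zeros of $V$. Every solution in $[0,1]$ of this scalar autonomous equation is monotone, and so converges to one of them.

*Perfect learning.* The number $nx^2=m(S_1+\dots+S_n)^2$ is odd, so $x$ is never an even integer. It therefore has a unique nearest point $\nu\in L$. As $R\to1$ with $b$ and $Z$ fixed, (5) gives $g\to\nu$. Since $1\le g\le m$, bounded convergence yields

$$V(1)=-\|x-\nu\|^2/m .$$

This vanishes exactly when all the values $x=K\sqrt{m/n}$, $K=1,3,\dots,n$, lie in $L$. As in [4], the value $K=1$ forces $\sqrt{m/n}$ to be an odd integer. Conversely, in that case every value of $x$ is odd and at most $\sqrt{mn}\le m$. Hence ***$R=1$ is stationary if and only if***

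$$m=(2q+1)^2\,n,\qquad q\in\{0,1,2,\dots\}. \tag{7}$$

For every other pair, including those with $m>n$, the limiting overlap is below $1$ and a residual error remains.

*The residual error.* Consider a stationary overlap $0<R^\star<1$, and let $\epsilon$ be its parameter (3). By (6),

$$\|g-x\|=\sqrt{m(1-R^{\star2})}=R^\star\sqrt\epsilon . \tag{8}$$

Let $v=\sum_jp_j(j-g)^2$. Differentiating (5) gives $v=\epsilon\,g'(y)$. Integration by parts in $Z$ and the Cauchy–Schwarz inequality then give

$$\langle v\rangle=\sqrt\epsilon\,\langle Z(g-x)\rangle\le\sqrt\epsilon\,\|g-x\|\le\epsilon .$$

Each $j\in L$ is odd, so $d^2\le\sum_jp_j(j-x)^2=(g-x)^2+v$. Averaging, we find

$$\|d\|^2\le2\epsilon,\qquad\text{that is,}\qquad R^{\star2}\le\frac1{1+D/2}. \tag{9}$$

No smallness of $\epsilon$ has been used so far.

Next let $r$ be the odd integer nearest to $\sqrt{m/n}$, and measure the failure of (7) by

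$$\gamma=|\sqrt m-r\sqrt n|\le\sqrt n .$$

The point $x$ lies at distance $\gamma|b|$ from the odd integer $r\sqrt n\,|b|$. Thus $\cos\pi d=\cos\pi\gamma b$, whose average factorizes over the inputs. By (9),

$$1-\pi^2\epsilon\le\langle\cos\pi d\rangle=\cos^n\!\frac{\pi\gamma}{\sqrt n}\le e^{-\pi^2\gamma^2/2}\le\frac1{1+\pi^2\gamma^2/2}.$$

We used that $1-s^2/2\le\cos s\le e^{-s^2/2}$ on $[0,\pi]$ and that $n$ is odd. If $\epsilon\le1/20$, then $\pi^2\epsilon<1/2$, and rearranging gives

$$\gamma\le2\sqrt\epsilon . \tag{10}$$

So $y$ is typically within $O(\sqrt\epsilon)$ of a point of $L$, and the weights (5) concentrate on that point. Appendix B makes this quantitative. For every $0<\epsilon\le1$ satisfying (10), stationary or not,

$$\big|\,\|g-x\|-\gamma\,\big|\le\eta,\qquad\big|\,\|d\|-\gamma\,\big|\le\eta,\qquad\eta\equiv50\,e^{-1/(160\epsilon)} . \tag{11}$$

Fix an absolute constant $0<\epsilon_0\le1/20$ such that $\eta\le\sqrt\epsilon/8$ on $(0,\epsilon_0]$. In this range $R^{\star2}=1/(1+\epsilon/m)\ge20/21$, so the quantity (8) exceeds $\sqrt\epsilon/2$. By (11), both $\gamma$ and $\|d\|=\sqrt{mD}$ agree with it up to a relative error $4\eta/\sqrt\epsilon\le1/2$. Squaring, we conclude that ***for all odd $m$ and $n$, every stationary overlap with $0<\epsilon\le\epsilon_0$ satisfies***

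$$1-R^{\star2}=D\left[1+O(e^{-c/\epsilon})\right]=\left(1-r\sqrt{n/m}\right)^2\left[1+O(e^{-c/\epsilon})\right], \tag{12}$$

***where $c>0$ and the implied constants are absolute.*** Finally, $R^{\star-2}-1=(1-R^{\star2})(1+\epsilon/m)$, so

$$R^{\star2}=\frac1{1+D\,[1+O(\epsilon)]}. \tag{13}$$

This is the estimate (4), under its original hypothesis and with its error controlled.

*Occurrence of the regime.* By (6), $V$ has the sign of $R\sqrt\epsilon-\|g-x\|$. For $0<\epsilon\le\epsilon_0$, (11) shows that $V>0$ when $\sqrt\epsilon\ge2\gamma$, and that $V<0$ when $\sqrt\epsilon=\gamma/2$. A stationary overlap covered by (12) therefore exists whenever $0<4\gamma^2\le\epsilon_0$. This includes all sufficiently large $m$ of the form $(2q+1)^2n\pm2$.

If instead (7) holds, then $\gamma=0$ and $V>0$ throughout $0<\epsilon\le\epsilon_0$. Every learning curve that enters this range then converges to $R=1$.

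## III. Numerical results

The case $m=1$ gives an exact check, because $g\equiv1$. For $n=3$ we have $D=2-\sqrt3$, and (6) gives $R^{\star2}=1-D\approx0.732$. Formula (4) gives $0.789$, and the upper bound (9) gives $0.882$. In particular, (4) is not an identity.

For the one-bit teacher simulated in [4], $D=\gamma^2/m$ exactly. The table lists the residual errors predicted by (4) and by the leading term of (12).

| $m$ | $\gamma$ | $e_g$ from (4) | $e_g$ from (12) |
|---|---|---|---|
| 1, 9, 25 | 0 | 0 | 0 |
| 5 | 0.764 | 0.1048 | 0.1110 |
| 13 | 0.606 | 0.0530 | 0.0537 |
| 27 | 0.196 | 0.0120 | 0.0120 |

These entries only compare the two formulas. The constants in (11) have not been optimized and are too crude to certify the nonzero values.

## IV. Conclusions

Equation (6) says that learning stops when $1-R^2$ falls to the student's mean-square error in estimating the teacher's field. For small $\epsilon$ this is the error of rounding to the lattice the student expects. It vanishes at $R=1$ exactly when that lattice contains the teacher's, which is condition (7). Otherwise it leaves the residual error (12).

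The results have the same scope as those of [4]. They concern the macroscopic model (1), and we do not prove that the finite network converges to it. When (7) holds with $m\ne n$, we show that $R=1$ is stationary and locally attracting. That it is also reached from $R=0$ is supported by the simulations of [4], but is proved neither there nor here.

## Appendix A: The model and the optimal algorithm

Two assumptions define the large-$N$ model of [4]. The parameters $R$ and $Q$ are self-averaging. Also, the vector $\mathbf a=\mathbf J/|\mathbf J|-R\,\mathbf B/|\mathbf B|$, whose squared length is $1-R^2$, satisfies $\max_i|a_i|\to0$.

The $n$ inputs read by the teacher then contribute $o(1)$ to $\mathbf a\cdot\mathbf S$. The remaining inputs are independent of $b$ and contribute a centered normal variable of variance $1-R^2$, by the central limit theorem. Since $\phi=R|b|+\sigma\,\mathbf a\cdot\mathbf S$, this gives the law of $\phi$ in (1).

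One update changes $R\sqrt Q$ by $F|b|/N$ and changes $Q$ by $(2\sqrt QF\phi+F^2)/N$. Averaging and applying the quotient rule gives the equation of motion in (1).

The derivation of (6) holds for any square-integrable function $\hat b$ of $\phi$. The true conditional mean minimizes the mean-square error, so (2) is the optimal algorithm when $m=n$.

## Appendix B: Derivation of (11)

Assume $0<\epsilon\le1$ and $\gamma\le2\sqrt\epsilon$. Define

$$u=\sqrt\epsilon\,(3|b|+|Z|),\qquad U=u\,\mathbf 1\{u>1/2\}.$$

We compare $d$ and $|g-x|$ pointwise with $\gamma|b|$, whose norm is $\gamma$.

*Distance to the lattice.* We claim that

$$d\le|x-\nu|\le\gamma|b|,\qquad\text{with equalities if }\gamma|b|\le1. \tag{B1}$$

The first inequality holds because $\nu$ is odd. Recall that some odd integer lies at distance $\gamma|b|$ from $x$. Hence $d\le\gamma|b|$, with equality if $\gamma|b|\le1$. If $x\le m$, then $|x-\nu|=d$ and the claim follows. If $x>m$, then $\sqrt m<|b|\le\sqrt n$. In that case $r=1$, $\nu=m$ and $x-\nu=\sqrt m\,(|b|-\sqrt m)\le|b|\gamma$, which again proves the claim.

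Since $\gamma|b|\le u$, the three quantities in (B1) differ from one another by at most $U$.

*Concentration of the weights.* The $w_j$ decrease with $j$. For odd $3\le j\le\nu$ we have $j-1\le\min(x,m-1)$. The inequality $\ln z\le\sqrt z-1/\sqrt z$ for $z\ge1$ therefore gives

$$\ln\frac{w_{j-2}}{w_j}=\ln\frac{m+j}{m-j+2}\le\frac{2(j-1)}{\sqrt{(m+1)^2-(j-1)^2}}\le\frac{x}{\sqrt m}=|b| .$$

Thus $w_{\nu+2k}\le e^{|kb|}w_\nu$ whenever $\nu+2k\in L$. By (B1), $|y-\nu|+\epsilon|b|/2\le u$. It follows from (5) that

$$p_{\nu+2k}\le\frac{p_{\nu+2k}}{p_\nu}\le\exp\!\left[|kb|-\frac{2k(k-y+\nu)}{\epsilon}\right]\le\exp\!\left[-\frac{2|k|(|k|-u)}{\epsilon}\right].$$

Now use $|g-\nu|\le\sum_{k\ne0}2|k|\,p_{\nu+2k}$. Terms with $|k|<2u$ occur only if $u>1/2$, and together contribute at most $4U$. In the other terms $p_{\nu+2k}\le e^{-k^2/\epsilon}$. Hence

$$|g-\nu|\le4U+4\sum_{k\ge1}k\,e^{-k^2/\epsilon}\le4U+5e^{-1/\epsilon}. \tag{B2}$$

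By (B1) and (B2), both $d$ and $|g-x|$ lie within $5U+5e^{-1/\epsilon}$ of $\gamma|b|$.

*Averaging.* We use the usual exponential-moment bound [11]. Since $\langle e^{\lambda b}\rangle=\cosh^n(\lambda/\sqrt n)\le e^{\lambda^2/2}$, we have $\langle e^{\lambda u}\rangle\le4e^{5\epsilon\lambda^2}$ for $\lambda\ge0$. Markov's inequality gives $\Pr(u>s)\le4e^{-s^2/(20\epsilon)}$, and so

$$\|U\|^2=\tfrac14\Pr(u>\tfrac12)+\int_{1/2}^\infty2s\Pr(u>s)\,\mathrm ds\le(1+80\epsilon)\,e^{-1/(80\epsilon)} .$$

Therefore $5\|U\|+5e^{-1/\epsilon}\le50\,e^{-1/(160\epsilon)}$, and the triangle inequality proves (11). ∎
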